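# Outlasting Genetic Drift: Sublinear Population Sizes Suffice for the Compact Genetic Algorithm on Jump Functions with Jump Size up to Order $n/\log^2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The population size $\mu$ of the compact genetic algorithm (cGA) is usually chosen so that the run ends within about $\mu^2$ iterations, the time scale of genetic drift. On Jump functions with a large jump size $k$, this rule asks for a population size exponential in $k$. So do the known runtime guarantees.

We prove that much smaller populations suffice for the cGA with the standard margins $1/n$ and $1-1/n$. There are constants $c,C>0$ such that for $C(\sqrt n+k)\ln n\le\mu\le cn/\ln n$, a single run finds the optimum within $O(\mu\sqrt n)+e^{(1+o(1))k}$ iterations with probability $1-o(1)$. This covers all jump sizes up to order $n/\log^2n$. The reason is a balance between selection and the margins that keeps the model diverse for a time exponential in $k$.

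We add two lower bounds, which hold with probability $1-o(1)$ for $\omega(1)\le k\le n/10$. No population size $\mu=\omega(\sqrt k)$ achieves a smaller base than $e$. For $C\sqrt k\ln n\le\mu\le ck$, genetic drift raises the runtime to at least $e^{(1+\Omega(1))k}$.

## 1 Introduction

Estimation-of-distribution algorithms (EDAs) sample from a probabilistic model and move this model towards the better samples. In the compact genetic algorithm (cGA) [HLG99], the model consists of one frequency per bit. Updates have step size $1/\mu$, where $\mu$ is the (hypothetical) population size. Sampling errors accumulate and can carry a frequency to the wrong end of its range, an effect known as genetic drift. Doerr and Zheng [DZ20b] showed that a bit without influence on the fitness reaches one of the ends after an expected number of $\Theta(\mu^2)$ iterations.

This suggests that a run which needs a diverse model for $T$ iterations needs a population size of order at least $\sqrt T$. The smart-restart cGA [DZ20a, ZD23] turns this rule into an algorithm. It abandons a run after $b\mu^2$ iterations and restarts with a larger $\mu$.

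Jump functions are a natural test of the rule, because the cGA has to wait in front of a fitness valley of width $k$ until it samples the optimum. For $k=o(n)$, Hasenöhrl and Sutton [HS18] proved a runtime of $O(\mu n^{1.5}\log n)$ when $\mu=\Omega(ne^{4k}+n^{3.5+\varepsilon})$. Doerr [Doe21] showed that $\mu=\Theta(\sqrt n\log n)$, the value known from OneMax [SW19], suffices when $k\le\frac1{20}\ln n-1$. He also proved a lower bound of $e^{\Omega(k)}$ for every $\mu$. Witt [Wit23] studied variants with a shifted valley. To our knowledge, all published guarantees of the form $e^{O(k)}$ for superlogarithmic $k$ use a population size exponential in $k$. That small population sizes are harmful on Jump was observed experimentally in [DZ20a].

Several works follow the cGA beyond $\mu^2$ iterations on other functions. Lengler, Sudholt, and Witt [LSW21] analyzed how frequencies leaving the margins sustain the sampling variance on OneMax. Neumann, Sudholt, and Witt [NSW22] used normal approximations to study how the cGA is held in front of a cliff. Florescu, Kaufmann, Lengler, and Schaller [FKLS24] showed that the drift regime can be the faster one on Dynamic BinVal. The first two works contain ingredients that we also use.

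**Our contribution:** We show that on Jump functions, the useful life of a run can be exponentially longer than $\mu^2$. For

$$C(\sqrt n+k)\ln n\le\mu\le cn/\ln n,$$

the runtime is at most $O(\mu\sqrt n)+e^{(1+o(1))k}$ with probability $1-o(1)$ (Theorem 6). Compared with [HS18], the population size drops from exponential in $k$ to sublinear in $n$, and the base of the runtime drops from $e^4$ to $e$. For $k=\sqrt n$, for example, a population of size $\Theta(\sqrt n\log n)$ keeps a useful model for $e^{\Theta(\sqrt n)}$ iterations, although $\mu^2=O(n\log^2n)$.

For $\omega(1)\le k\le n/10$, the base $e$ is optimal among all $\mu=\omega(\sqrt k)$ (Theorem 11), and it is not attained when $C\sqrt k\ln n\le\mu\le ck$ (Theorem 12). Hence for $k\ge\sqrt n$ in the range of Theorem 6, the smallest $\mu\ge C\sqrt k\ln n$ that attains the optimal base lies between $\Omega(k)$ and $O(k\log n)$.

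The following heuristic picture guides the proof. Selection holds the expected number of zeros in a sample close to $k$. The margins add about $1/\mu$ to this number per iteration, so selection has to remove the same amount. It does so almost proportionally from all positions. This pulls every frequency towards the correct margin at a relative rate of about $1/(\mu k)$.

Against this pull, selection can favor zeros in a position that already has a large probability $x$ of a zero. We show that the relative rate of this effect is at most about $\frac4\pi x/(\mu k)$. Since $4/\pi>1$, we cannot exclude that a frequency is held at the wrong margin for a long time. Since $4/\pi<2$, the net force averaged over $x\in[0,1]$ still points to the correct margin. Lost frequencies are therefore recovered faster than new ones are lost.

Section 2 introduces the algorithm and our notation, and Section 3 analyzes a single iteration. Section 4 proves the performance guarantee. Section 5 contains the lower bounds and a consequence for restart budgets. Section 6 concludes the paper.

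## 2 Preliminaries

### 2.1 The Compact Genetic Algorithm

The cGA maintains a frequency vector $p$, initially $(\frac12,\dots,\frac12)$, and repeats the following steps.

1. Sample two strings independently, setting bit $i$ to one with probability $p_i$, independently for all $i$.
2. Call the string with larger fitness the winner and the other one the loser.
3. Add $\frac1\mu(\text{winner}-\text{loser})$ to $p$, and restrict every entry to $[\frac1n,1-\frac1n]$.

We break ties by a fair coin. Since the samples are exchangeable, preferring the first one gives the same process. We make the usual assumption that $\mu(\frac12-\frac1n)$ is a positive integer, so that all frequencies lie in $\frac1n+\frac1\mu\mathbb Z$. The *runtime* is the number of iterations until the optimum is sampled. In the analysis, the algorithm continues afterwards.

### 2.2 Jump Functions

A string with $z$ zeros has $\mathrm{Jump}_k$ fitness

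$$J(z)=\begin{cases}n+k-z&\text{if }z=0\text{ or }z\ge k,\\ z&\text{if }0<z<k.\end{cases}$$

For small jump sizes we use the following result.

**Theorem 1 ([Doe21, Theorem 9]).** *Let $k\le\frac1{20}\ln n-1$ and $C\sqrt n\ln n\le\mu\le n^{O(1)}$, where $C$ is a sufficiently large constant. With probability $1-o(1)$, the runtime of the cGA on $\mathrm{Jump}_k$ is $O(\mu\sqrt n)$.*

### 2.3 Notation and Tools

Throughout, $n$ is sufficiently large. Let $h=1/\mu$, and let $x_i=1-p_i$ be the probability of a zero in position $i$. The position is at the *correct margin* if $x_i=\frac1n$, at the *wrong margin* if $x_i=1-\frac1n$, and *interior* otherwise. Put

$$v(x)=x(1-x),\qquad v_i=v(x_i),\qquad D=\sum_ix_i,\qquad V=\sum_iv_i.$$

Thus $D$ and $V$ are the mean and the variance of the number of zeros in a sample, and $1-\frac1n\le V\le D$. The probability $q=\prod_i(1-x_i)$ that a sample is optimal satisfies

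$$\exp\Big(-D-\sum_i\frac{x_i^2}{1-x_i}\Big)\le q\le\exp\Big(-D-\frac{D-V}2\Big).\tag{1}$$

We write $x'$ for the state after one iteration and $\Delta$ for the change of a quantity in this iteration. One-step expectations are conditional on the current state.

We use two tail bounds. The first follows from optional stopping and Markov's inequality. If a nonnegative process $\Phi$ starts at $O(1)$ and its expected increase per step is $O(1)$, then

$$\Pr[\Phi\text{ reaches }\Lambda\text{ within }T\text{ steps}]=O(T/\Lambda).\tag{2}$$

We apply this to stopped exponential potentials, in the manner of Hajek [Haj82].

The second is Freedman's inequality [Fre75]. A martingale that starts at zero, has increments at most $b$, and has total conditional variance at most $\sigma^2$ reaches $a>0$ with probability at most $\exp(-a^2/(2\sigma^2+2ab))$.

Finally, for $\xi\in\mathbb R$ we define the *tilt*

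$$\tau_\xi(x)=\frac{xe^{-\xi}}{1-x+xe^{-\xi}},$$

which multiplies the odds $x/(1-x)$ by $e^{-\xi}$. It satisfies

$$v(x)\,\tau_\xi'(x)=v(\tau_\xi(x))=-\partial_\xi\tau_\xi(x).\tag{3}$$

The tilt changes $x$, $1-x$, and $v(x)$ by factors between $e^{-|\xi|}$ and $e^{|\xi|}$. Integrating (3) therefore gives, for all $y\in[0,1]^n$,

$$\Big|\sum_i\tau_\xi(y_i)-\sum_iy_i\Big|\ge(1-e^{-|\xi|})\sum_iv(y_i).\tag{4}$$

## 3 The Effect of One Iteration

Let $Z_1,Z_2$ be the numbers of zeros in the two samples. Let $d_i\in\{-1,0,1\}$ be the contribution of position $i$ to $Z_1-Z_2$. The $d_i$ are independent and symmetric, with $E[d_i^2]=2v_i$. Let $S=1$ if the first sample wins and $S=-1$ otherwise. Then $x_i'=x_i+hSd_i$, restricted to the margins.

Put $\psi(z,z')=\operatorname{sgn}(J(z)-J(z'))$. The *selective advantage* of a one in position $i$ is

$$s_i=E\big[\psi(Z_1^{-i},Z_2^{-i}+1)\big],$$

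where the superscript means that position $i$ is not counted. Before the margins are enforced, $x_i$ decreases with probability $v_i(1+s_i)$ and increases with probability $v_i(1-s_i)$.

### 3.1 Additive Functions of the State

For a function $\varphi$, let $x_i^\pm$ be $x_i\pm h$ restricted to the margins, and put

$$a_i=\frac{\varphi(x_i^+)-\varphi(x_i^-)}2,\qquad b_i=\frac{\varphi(x_i^+)+\varphi(x_i^-)}2-\varphi(x_i).$$

**Lemma 2.** *Let $Y=\sum_i(\varphi(x_i')-\varphi(x_i))$, $\sigma^2=\sum_iv_i(a_i^2+b_i^2)$, and $m=2\sum_iv_i|b_i|$.*

*(i) The $i$-th summand of $Y$ has expectation $2v_i(b_i-s_ia_i)$, and $E[Y^2]=O(\sigma^2+m^2)$.*

*(ii) If all $|a_i|,|b_i|\le1$, then $E[e^{|Y|}]\le2\exp(m+O(\sigma^2))$.*

*(iii) If also $\sigma,m\le1$, then $E[Y^2e^{|Y|}]=O(\sigma^2+m^2)$. In particular, $E[e^Y]\le1+E[Y]+O(\sigma^2+m^2)$.*

*Proof.* The $i$-th summand equals $Sd_ia_i+d_i^2b_i$, and $E[Sd_i]=-2v_is_i$. Let $Y_\pm=\sum_i(\pm a_id_i+|b_i|d_i^2)$, so that $|Y|\le\max\{Y_+,Y_-\}$. Each of $Y_\pm$ is a sum of independent variables and has mean $m$. The second moments of its summands add up to $2\sigma^2$. This gives (i).

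For bounded summands, it also gives $E[e^{jY_\pm}]\le\exp(jm+O(\sigma^2))$ for $j=1,2$. The case $j=1$ proves (ii). The case $j=2$ proves (iii), because $t^2e^t=O(e^{2t}-1-2t)$ uniformly in $t\in\mathbb R$. ∎

### 3.2 Selection Treats All Positions Almost Equally

The next lemma uses only that $\psi$ is antisymmetric and bounded by one.

**Lemma 3.** *As $V\to\infty$, uniformly over all states and positions,*

$$|s_i|=O(V^{-1/2})\qquad\text{and}\qquad|s_i-s_j|\le\Big(\frac2\pi+o(1)\Big)\frac{|x_i-x_j|}V.$$

*Proof.* Let $i\ne j$, and let $\nu$ be the distribution of the number of zeros outside $\{i,j\}$. Denote its mean by $\bar z$ and its variance by $W=V-O(1)$. Define $\nabla\nu(z)=\nu(z-1)-\nu(z)$, and extend $\psi$ bilinearly to signed measures.

The variable $Z_1^{-i}$ has distribution $\nu_j=\nu+x_j\nabla\nu$, and $Z_2^{-i}+1$ has distribution $\nu_j+\nabla\nu_j$. By antisymmetry,

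$$s_i=\psi(\nu,\nabla\nu)+x_j\psi(\nu,\nabla^2\nu)+x_j^2\psi(\nabla\nu,\nabla^2\nu).\tag{5}$$

The same formula with $x_i$ in place of $x_j$ gives $s_j$.

Let $\rho$ be the standard normal density. We need the local limit theorem in the form

$$\sum_z\Big|W^{\ell/2}\nabla^\ell\nu(z)-\frac{(-1)^\ell}{\sqrt W}\rho^{(\ell)}\Big(\frac{z-\bar z}{\sqrt W}\Big)\Big|=o(1),\qquad\ell=0,1,2.\tag{6}$$

To prove it, let $\chi$ be the characteristic function of the standardized distribution. We have $|1-x+xe^{\mathrm i\alpha}|^2=1-2v(x)(1-\cos\alpha)$, and the centered version of this factor has derivative $O(v(x)|\alpha|)$. Hence, for $|\omega|\le\pi\sqrt W$,

$$|\chi(\omega)|\le e^{-2\omega^2/\pi^2},\qquad|\chi'(\omega)|=O\big(|\omega|e^{-2\omega^2/\pi^2}\big).$$

Moreover, $\chi(\omega)\to e^{-\omega^2/2}$ by the central limit theorem. Fourier inversion and dominated convergence show that every term of (6) is $o(W^{-1/2})$, uniformly in $z$. Parseval's identity gives $\sum_z(z-\bar z)^2|\nabla^\ell\nu(z)|^2=O(W^{1/2-\ell})$. By Cauchy–Schwarz, the terms of (6) with $|z-\bar z|>K\sqrt W$ then contribute $O(K^{-1/2})$ for every $K\ge1$. This proves (6).

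It follows that $\|\nabla^\ell\nu\|_1=O(V^{-\ell/2})$. This bounds $s_i$ and shows that the last coefficient in (5) is $O(V^{-3/2})$. For the middle coefficient, antisymmetry and (6) give

$$|\psi(\nu,\nabla^2\nu)|\le\frac12\sum_{z,z'}\big|\nu(z)\nabla^2\nu(z')-\nu(z')\nabla^2\nu(z)\big|=\frac{E|N_1^2-N_2^2|+o(1)}{2V},$$

where $N_1,N_2$ are independent standard normal variables. Since $N_1-N_2$ and $N_1+N_2$ are independent, $E|N_1^2-N_2^2|=4/\pi$. ∎

### 3.3 The Expected Number of Zeros

In this subsection, $k\le n/10$ and $k$ is larger than a suitable constant.

**Lemma 4.** *If $D\ge k+30\sqrt k$, then $2\sum_iv_is_i\ge\sqrt V/2$. If in addition $V\ge64$, then $E[\Delta D]\le-h\sqrt V/4$. If instead $k/2\le D\le k-30\sqrt k$, then $E[\Delta D]\ge h\sqrt V/4$.*

*Proof.* Let $Y=Z_1-Z_2$. Then $E[Y^2]=2V$ and $E[Y^4]\le2V+12V^2\le16V^2$. Hölder's inequality gives $E|Y|\ge\sqrt{V/2}$.

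In the first case, Chebyshev's inequality shows that with probability at least $0.995$ both samples have at least $k$ zeros. On this event $SY=-|Y|$. By Cauchy–Schwarz,

$$2\sum_iv_is_i=-E[SY]\ge\sqrt{V/2}-2\sqrt{2V\cdot0.005}\ge\sqrt V/2.$$

In the second case, both samples have between $1$ and $k-1$ zeros with probability at least $0.995$. The same computation gives $E[SY]\ge\sqrt V/2$.

Without margins we would have $\Delta D=hSY$. In expectation, the correct margin adds at most $2h$ and the wrong margin removes at most $2hD/n$. ∎

**Lemma 5.** *There is a constant $c_0>0$ such that the following holds with $\alpha=c_0\mu/\sqrt k$.*

*(i) For $0\le\ell\le k/4$, the probability that $D<k-30\sqrt k-\ell$ at some time up to $T$ is $O(Te^{-\alpha\ell})$.*

*(ii) Start in a state with $D\le k+30\sqrt k$ and stop when $V<64$. The probability that $D$ exceeds $k+60\sqrt k$ within $T$ iterations is $O(Te^{-30c_0\mu})$.*

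*Proof.* Let $\Phi=\exp(\alpha(k-30\sqrt k-D))$. For $\varphi(x)=-\alpha x$, we have $m\le\alpha h$ and $\sigma^2\le2\alpha^2h^2V$.

If $k/2\le D\le k-30\sqrt k$, then Lemmas 2(iii) and 4 give

$$E[e^{-\alpha\Delta D}]\le1-\big(\tfrac14-O(c_0)\big)\alpha h\sqrt V\le1.$$

If $D$ is larger, then Lemma 2(ii) bounds the expected next value of $\Phi$ by $\Phi\cdot e^{O(1+D/k)}=O(1)$. Now (2) proves (i). Part (ii) follows in the same way with $\Phi=\exp(\alpha(D-k-30\sqrt k))$. ∎

## 4 A Performance Guarantee for Small Population Sizes

**Theorem 6.** *There are constants $c,C>0$ such that for*

$$C(\sqrt n+k)\ln n\le\mu\le\frac{cn}{\ln n},$$

*with probability $1-o(1)$ the runtime of the cGA on $\mathrm{Jump}_k$ is at most*

$$O(\mu\sqrt n)+\exp\Big(k+O\big(\sqrt k+k\sqrt{k/\mu}\big)\Big).$$

By Theorem 1, we may assume $k\ge\frac1{21}\ln n$ for the rest of this section. We derive Theorem 6 from the following description of the model.

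**Theorem 7.** *Let $k\ge\frac1{21}\ln n$, let $\mu$ be as in Theorem 6, and let $\mu kn^{1/5}\le T\le e^{50k}$. Let $t_1$ be the first time with $D\le k+30\sqrt k$. With probability $1-o(1)$, we have $t_1=O(\mu\sqrt n)$, and the $T$ states starting from time $t_1$ have the following properties.*

*(i) All of them satisfy $|D-k|\le60\sqrt k$ and $V\ge k/2$.*

*(ii) All but $o(T)$ of them satisfy $\sum_ix_i^2/(1-x_i)=O(k\sqrt{k/\mu})$.*

Put $\theta=\mu/k\ge C\ln n$. We will often use that both $h\theta=1/k$ and $hk=1/\theta$ tend to zero.

Call an iteration *regular* if $Z_1+Z_2\le2000D$. When $D\ge k/2$, a Chernoff bound shows that an iteration is irregular with probability at most $e^{-600k}\le n^{-20}$. This remains true conditional on the samples in any one position. Over the time horizon considered, we may thus stop the process just before the first irregular iteration, at a cost of $o(1)$ in probability. For an increment $Y$, we write $E^\circ[Y]=E[Y\mathbf 1_{\text{regular}}]$.

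### 4.1 Reaching the Valley

**Lemma 8.** *With probability $1-o(1)$, we have $t_1\le\lceil15\mu\sqrt n\rceil$, and the state at time $t_1$ satisfies $D\ge k$ and $\theta\max_ix_i=O((\ln n)^{7/8})$.*

*Proof.* We stop at time $t_1$, at time $T_1=\lceil15\mu\sqrt n\rceil$, or when some $x_i\ge2/3$, whichever comes first. Before this time, $V\ge D/3$.

By Lemmas 3 and 4, every position has $s_i\ge1/(4\sqrt V)-O(1/V)\ge1/(3\sqrt n)$. By the gambler's ruin bound, an excursion of $x_i$ above $1/2$ reaches $2/3$ with probability $e^{-\Omega(\mu/\sqrt n)}\le n^{-4}$. A union bound over at most $nT_1$ excursions excludes this reason for stopping.

Lemma 4 gives $E[\Delta D]\le-h\sqrt D/7$. By concavity, $E[\Delta\sqrt D]\le-h/14$, and by Lemma 2, $E[(\Delta\sqrt D)^2]=O(h^2)$. Chebyshev's inequality for the martingale part shows that we stop before $T_1$ with probability $1-o(1)$.

By convexity, $E[\Delta D^{-1/2}]\ge h/(14D)$. The final value of $D$ is always at least one, and it is at least $k$ if the last iteration is regular. Hence $E[\sum_th/D_t]=O(k^{-1/2})$, where the sum runs until we stop. With $\eta=(\ln n)^{-1/8}$, Markov's inequality gives

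$$\sum_th/D_t\le\eta^2\tag{7}$$

with probability $1-o(1)$. We also stop before (7) would be violated.

Now consider the odds $\omega_i=x_i/(1-x_i)$, their sum $W=\Theta(D)$, and the shares $\lambda_i=\omega_i/W=O(1/D)$. Lemma 2 gives

$$E[\Delta\omega_i]=-2hs_i\omega_i+O(h^2\omega_i+h/n).$$

In a regular iteration, $\Delta W=O(hW)$ and $\Delta\lambda_i=(\Delta\omega_i-\lambda_i\Delta W)/(W+\Delta W)$. The selection terms in the expectation of the numerator combine to $-2h\omega_i(s_i-\sum_j\lambda_js_j)$, which is $O(h\omega_i/D)$ by Lemma 3.

Put $a=\eta h\ln n$. The initial share $1/n$ is $o(a)$. While $\lambda_i\le a$, we obtain

$$E^\circ[\Delta\lambda_i]=O\big(a(h/D+h^2)\big),\qquad E^\circ[(\Delta\lambda_i)^2]=O(ah^2/D),\qquad|\Delta\lambda_i|=O(h/k).$$

By (7) and $h^2T_1=o(1)$, the total drift is $o(a)$ and the total conditional variance is $O(ah\eta^2)$. By Freedman's inequality, $\lambda_i$ exceeds $a$ with probability at most $\exp(-\Omega(a/(h\eta^2)))=n^{-\omega(1)}$. So at time $t_1$, all positions satisfy $x_i\le aW=O(\eta\ln n/\theta)$. ∎

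### 4.2 A Potential Function

Near the valley, the $s_i$ can be of order $k^{-1/2}$ with either sign, whereas the pull that we want to exploit is of order $1/k$. By Lemma 3, the large part is common to all positions, and by (3) it acts like a tilt. We therefore use a potential that is invariant under tilts.

Let $\varepsilon>0$ be a small absolute constant, and take $c\le\varepsilon/2$ in Theorem 6. The constants hidden in $O(\varepsilon)$ are absolute. Put

$$r=1+\varepsilon/\ln n,\qquad u(y)=y^r.$$

For a state $x$, let $\xi$ be the unique number with $\sum_iu(\tau_\xi(x_i))=k$, and let $y_i=\tau_\xi(x_i)$. The slight convexity of $u$ will let interior positions contribute to the pull as well, so that we need not count the positions at the correct margin.

Define

$$G(y)=\begin{cases}0.6\,(y-\frac14)&\text{if }y\le\frac14,\\0&\text{if }\frac14\le y\le\frac34,\\-0.5\,(y-\frac34)&\text{if }y\ge\frac34,\end{cases}\qquad w(y)=M\int_0^ye^{\theta G(z)}\,dz,$$

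where $M=77/\varepsilon$. The function $w$ imitates the scale function of a one-locus diffusion, as used for fixation probabilities in [Kim62].

Let $w_0=w'(0)=Me^{-0.15\theta}$. Then $w_0\le w'\le M$ everywhere, and for $C$ large,

$$w'(y)=w_0e^{0.6\theta y}\ \text{ on }[0,\tfrac14],\qquad w'(y)\ge w_0e^{\theta/40}\ge w_0n^5\ \text{ on }[\tfrac18,1].\tag{8}$$

Our potential is $g=\sum_iw(y_i)$. We also put

$$Q_i=v(y_i)w'(y_i),\qquad Q=\sum_iQ_i,\qquad H=\frac Q{kw_0}.$$

A state is *admissible* if $|D-k|\le60\sqrt k$ and $g\le51k$.

**Lemma 9.** *In an admissible state, $\xi=O(\varepsilon)$, $V\ge k/2$, and*

$$\sum_i(y_i-\tfrac14)_+\le\varepsilon k,\qquad(\tfrac34-\varepsilon)k\le\sum_iv(y_i)\le\sum_iy_i\le(1+3\varepsilon)k.$$

*Proof.* From $u(y)\le y\le e^{2\varepsilon}u(y)+n^{-2}$ we get $k\le\sum_iy_i\le(1+3\varepsilon)k$. The other displayed bounds follow from $w(y)\ge\frac23M(y-\frac14)_+$ and $v(y)\ge\frac34y-(y-\frac14)_+$. Since $x_i=\tau_{-\xi}(y_i)$, inequality (4) gives $\xi=O(\varepsilon)$. Hence $V=(1+O(\varepsilon))\sum_iv(y_i)$. ∎

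The next lemma is the core of the analysis.

**Lemma 10.** *There is a constant $C_1$ such that in every admissible state,*

$$E^\circ[\Delta g]\le E^\circ[e^{\Delta g}-1]\le hw_0\Big(C_1-\frac H{200}\Big).$$

*Proof.* Let $\hat y_i=\tau_\xi(x_i')$ be the new state under the old tilt. Put

$$A=\sum_i\big(u(\hat y_i)-u(y_i)\big),\qquad R=\sum_i\big(w(\hat y_i)-w(y_i)\big),$$

$$B_i=v(y_i)u'(y_i),\qquad B=\sum_iB_i,\qquad\bar s=\frac1B\sum_iB_is_i.$$

On the relevant ranges, $\tau_\xi'=1+O(\varepsilon)$, $\tau_\xi''=O(\varepsilon)$, and $u'=1+O(\varepsilon)$. Lemmas 3 and 9 give $s_i=o(1)$ and

$$B=(1+O(\varepsilon))V,\qquad1-O(\varepsilon)\le\frac kB\le\frac43+O(\varepsilon),\qquad\frac{kw_0}2\le Q\le2Mk.\tag{9}$$

*Step 1: The change of the normalization.* Define $I$ by $E[A]=I-2h\bar sB$. We claim that

$$(1-O(\varepsilon))h\le I=O(hk),\qquad E[A^2]=O(hkI).\tag{10}$$

Apply Lemma 2 to $\varphi=u\circ\tau_\xi$. By (3), $v_i\varphi'(x_i)=B_i$, so position $i$ contributes $2v_i\big(b_i-s_i(a_i-h\varphi'(x_i))\big)$ to $I$. Moreover,

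$$\varphi''(x)=(1+O(\varepsilon))\frac{r-1}x+O(1).$$

Consider an interior position, so that $x_i>h$, and put

$$b_i^*=\frac{r-1}2\int_{-h}^h\frac{h-|z|}{x_i+z}\,dz.$$

This number lies between $h^2(r-1)/(2x_i)$ and $h^2(r-1)/x_i$. Taylor's formula gives

$$b_i=(1+O(\varepsilon))b_i^*+O(h^2),\qquad a_i-h\varphi'(x_i)=O(b_i^*+h^2).$$

The position therefore contributes $(1+O(\varepsilon))2v_ib_i^*+O(h^2v_i)$. The error terms add up to $O(h^2k)=o(h)$. If $x_i\le1/2$, then $\mu\le\varepsilon n/(2\ln n)$ implies $2v_ib_i^*\ge h^2(r-1)/2\ge h/n$.

A position at the correct margin contributes $(1+O(\varepsilon))h/n$. Only $O(k)=o(n)$ positions have $x_i>1/2$, and those at the wrong margin contribute $O(h/n)$ each in absolute value. This proves the lower bound on $I$. It also shows that $m=O(I)$ in Lemma 2.

There are at most $\mu D$ interior positions, and each contributes $O(h^2)$. Hence $I=O(hk)$ and $E[A^2]=O(h^2k+I^2)=O(hkI)$. The last bound remains valid conditional on $d_i\ne0$, since this conditioning affects only one summand, of size $O(h)$, in the proof of Lemma 2.

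*Step 2: The change of the potential under the old tilt.* Apply Lemma 2 to $\varphi=w\circ\tau_\xi$. Over distances $O(h)$, the function $w'$ changes by a factor $1+o(1)$. Let $\gamma_i$ be the largest slope of $G$ within distance $2h$ of $y_i$. We have $w''=\theta G'w'$ almost everywhere and $h^2\theta=h/k$. So an interior position contributes at most

$$Q_i\Big(-2hs_i+\frac hk\big(\gamma_i+O(\varepsilon)\big)\Big)$$

to $E[R]$.

A position at the wrong margin contributes at most $-hQ_i/2$, so it obeys the same bound. A position at the correct margin has $\theta y_i=o(1)$ and obeys the bound up to an additive $O(hw_0/n)$. Thus

$$E[R]\le\sum_iQ_i\Big(-2hs_i+\frac hk\big(\gamma_i+O(\varepsilon)\big)\Big)+O(hw_0).\tag{11}$$

In Lemma 2 we have $\sigma^2=O(h^2MQ)$. The interior positions and the correct margin contribute $O(hQ/k)$ to $m$, and the wrong margin contributes $O(h\min\{M,Q\})$. By (9), it follows that $E[R^2]=O(h^2MQ)$.

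*Step 3: Adjusting the tilt.* Let $\xi+\delta$ be the new tilt, so that $\sum_iu(\tau_\delta(\hat y_i))=k$. In a regular iteration, $O(k)$ positions move, each by $O(h)$. Hence $A=O(hk)$ and $\sum_i(vu')(\hat y_i)=(1+O(h))B$. By (3),

$$\delta=(1+O(h))\frac AB=O(h),\qquad E^\circ[\delta^2]=O(hI/k).$$

Let $P=\sum_iw'(y_i)|d_i|$. Then $\sum_i(vw')(\hat y_i)=Q+O(P/k)$. The first derivative of $w(\tau_\delta(y))$ with respect to $\delta$ is $-(vw')(\tau_\delta(y))$, and the second derivative is $O(\theta)$ times the first. Since $\theta\delta=o(1)$, a Taylor expansion gives

$$\Delta g=R-\frac{QA}B+O\Big(h^2Q+\theta\delta^2Q+\frac{|\delta|P}k\Big).\tag{12}$$

By (10), the three error terms have expectations $O(IQ/(k\theta))$, $O(IQ/k^2)$, and $O(IQ/k^{3/2})$. For the last one, we condition on $d_i\ne0$ in each summand of $P$. All three are $o(IQ/k)$. Irregular iterations contribute only $O(hQn^{-19})$ to the expectation of $R-QA/B$. With (11), we obtain

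$$E^\circ[\Delta g]\le\sum_iQ_i\Big(2h|s_i-\bar s|-(1-o(1))\frac IB+\frac hk\big(\gamma_i+O(\varepsilon)\big)\Big)+O(hw_0).\tag{13}$$

*Step 4: The sign of the drift.* We have $|y_i-y_j|\le\max\{y_i,\frac14\}+(y_j-\frac14)_+$. Lemmas 3 and 9 therefore give

$$2|s_i-\bar s|\le\frac1B\Big(\frac4\pi\max\{y_i,\tfrac14\}+O(\varepsilon)\Big).$$

By (10), the coefficient of $Q_i$ in (13) is at most

$$-\frac I{100B}+\frac hk\Big[\frac kB\Big(\frac4\pi\max\{y_i,\tfrac14\}-0.99\Big)+\gamma_i+O(\varepsilon)\Big].$$

We bound the square bracket using (9).

| Range of $y_i$ | $\gamma_i$ | Upper bound on the bracket |
|---|---|---|
| $y_i\le\frac14+2h$ | $\le0.6$ | $-0.67+0.6+O(\varepsilon)$ |
| $\frac14+2h<y_i\le\frac34+2h$ | $\le0$ | $-0.03+O(\varepsilon)$ |
| $y_i>\frac34+2h$ | $-0.5$ | $0.38-0.5+O(\varepsilon)$ |

All three bounds are negative for small $\varepsilon$. Hence $E^\circ[\Delta g]\le-IQ/(100B)+O(hw_0)$.

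Finally, in a regular iteration,

$$|\Delta g|=O\big(|R|+|\delta|Q+hP/k\big)=O(hMk)=o(1).$$

Using $E[P^2]=O(MkQ)$ and the second moments of $R$ and $\delta$, we get $E^\circ[(\Delta g)^2]=O(hMIQ)=o(IQ/k)$. The lemma now follows from (9), (10), and $z\le e^z-1\le z+z^2$ for $|z|\le1$. ∎

### 4.3 Waiting in Front of the Valley

*Proof of Theorem 7.* Condition on a state at time $t_1$ as in Lemma 8. All $x_i$ are $o(1)$ and $D=(1+o(1))k$. Hence $\xi=O(\varepsilon)$ and $\theta y_i=o(\ln n)$ for all $i$. By (8), the initial potential satisfies

$$g\le kw_0n^{o(1)}\le1.\tag{14}$$

We stop at the first inadmissible state or just before the first irregular iteration.

If $H\ge200C_1$, then by Lemma 10 the expectation of $e^g$ does not increase. If $H<200C_1$, then (8) and $v(y_i)\ge1/(3n)$ force $y_i<1/8$ for all $i$. In that case $g\le2kw'(1/8)\le1$, and the expected increase of $e^g$ is at most one.

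By (2), $g$ exceeds $51k$ within $T$ iterations with probability $O(Te^{-51k})=o(1)$. By Lemma 5, $D$ leaves $[k-60\sqrt k,k+60\sqrt k]$ with probability $O((T+t_1)e^{-30c_0\mu})=o(1)$. So with probability $1-o(1)$, all $T$ states are admissible. Together with Lemma 9, this proves (i).

For (ii), sum the bound on $E^\circ[\Delta g]$ until we stop. Since $g\ge0$, (14) yields

$$E\Big[\sum_tH_t\Big]\le200\big(C_1T+\mu kn^{o(1)}\big)=O(T).$$

By Markov's inequality, with probability $1-o(1)$ at most $T\theta^{-1/4}$ of the states have $H>\sqrt\theta$.

By (8), every position satisfies $\theta y_i/(1-y_i)^2=O(w'(y_i)/w_0)$. For $y_i\le1/4$ this follows from $z\le e^z$, and for larger $y_i$ the left-hand side is $O(n^3)$. Therefore

$$\sum_i\frac{x_i^2}{1-x_i}=O\Big(\sum_i\frac{v(y_i)\,y_i}{(1-y_i)^2}\Big)=O\Big(\frac{kH}\theta\Big).$$

For $H\le\sqrt\theta$, this is $O(k\sqrt{k/\mu})$. ∎

*Proof of Theorem 6.* By (1), the states that satisfy both bounds in Theorem 7 have $q\ge q^*$, where

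$$q^*=\exp\Big(-k-60\sqrt k-C_2k\sqrt{k/\mu}\Big)$$

for some constant $C_2$. Let $T=\lceil\mu\sqrt n+k/q^*\rceil$. Then $T\le e^{50k}$. Also $T\ge\mu kn^{1/5}$, because of the first summand if $k\le n^{0.3}$ and because of the second one otherwise.

By Theorem 7, with probability $1-o(1)$ at least $T/2$ of the first $O(\mu\sqrt n)+T$ iterations have $q\ge q^*$. The probability that so many such iterations occur and all of them miss the optimum is at most $(1-q^*)^{T/2}\le e^{-k/2}$. ∎

## 5 Lower Bounds

### 5.1 The Base $e$ Is Optimal

The next result follows the approach of [Doe21], which keeps $D$ away from zero with an exponential potential. It determines the base when $\mu=\omega(\sqrt k)$.

**Theorem 11.** *Let $k\le n/10$. For all $\mu$ and $T\ge1$, the cGA finds the optimum of $\mathrm{Jump}_k$ within $T$ iterations with probability at most*

$$T\exp\Big(-k+O\big(\sqrt k+k^{3/2}/\mu\big)\Big).$$

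*Proof.* Let $\ell=k/\alpha=k^{3/2}/(c_0\mu)$. The claim is trivial if $k$ is bounded or $\ell>k/4$. Otherwise, by Lemma 5(i), $D$ stays at least $k-30\sqrt k-\ell$, except with probability $O(Te^{-k})$. The claim follows from $q\le e^{-D}$ and a union bound. ∎

### 5.2 Population Sizes below the Jump Size

We now show that genetic drift overcomes the balance of Section 4 when $\mu$ is small compared with $k$. The constants in this subsection are independent of those in Section 4.

**Theorem 12.** *There are constants $c,C,\gamma>0$ such that for $k\le n/10$ and $C\sqrt k\ln n\le\mu\le ck$, the runtime of the cGA on $\mathrm{Jump}_k$ is at least $e^{(1+\gamma)k}$ with probability $1-o(1)$.*

*Proof.* The assumptions imply $k=\Omega(\log^2n)$. Let $\varepsilon>0$ be a small constant, and let $t_0$ be the first time with $D\le(1+\varepsilon)k$. We consider the first $e^{2k}$ iterations. By Lemma 5(i) with $\ell=3k/\alpha=o(k)$, with probability $1-o(1)$ we have $D\ge(1-o(1))k$ throughout.

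*Step 1: From time $t_0$ on, $D\le(1+3\varepsilon)k$.* Lemma 4 alone is not enough here, because $V$ may become small. Put $L=\lceil\ln n\rceil$, $\beta=3/\varepsilon$, and $D^*=\sum_ix_i^L$. Then $0\le D-D^*\le LV$. We show that while $D\le2k$, the expected increase of

$$\Phi=e^{\beta(D^*-(1+\varepsilon)k)}+e^{\beta(D-(1+2\varepsilon)k)}$$

is $O(1)$. Since $Lh\le2/(C\sqrt k)$, Lemma 2(iii) applies to both exponents when $C$ is large. This settles the case $D<(1+\varepsilon)k$, in which $\Phi\le2$.

Let $D\ge(1+\varepsilon)k$. With probability $1-e^{-\Omega(k)}$, both $Z_1^{-i}$ and $Z_2^{-i}$ are at least $k$. By symmetry, and then by the inequalities of Chebyshev and Cauchy–Schwarz,

$$s_i\ge\Pr[Z_1^{-i}=Z_2^{-i}]-e^{-\Omega(k)}=\Omega(k^{-1/2}).$$

Apply Lemma 2(iii) to $\varphi(x)=\beta x^L$, distinguishing three kinds of positions.

- If $x_i<e^{-9}$, then $|a_i|,|b_i|\le n^{-8}$.
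- For the other interior positions, $|b_i|+a_i^2=O(\beta Lh)a_i$. For $C$ large, this is an arbitrarily small fraction of $s_ia_i$.
- At the wrong margin, $b_i=-a_i$ and again $a_i^2=O(\beta Lh)a_i$. These positions contribute some $m'=o(1)$ to $m$, and their terms $2v_ib_i$ contribute $-m'$ to the expectation. This absorbs $O(m'^2)$.

Using $m^2\le2m'^2+2(m-m')$, we obtain

$$E[e^{\beta\Delta D^*}]\le1-\Omega(k^{-1/2})\sum_{i:\,x_i\ge e^{-9}}v_ia_i+O(n^{-7}).$$

If some $x_i\ge1/2$, then $v_ia_i\ge h2^{-L}/(2n)$, and the right-hand side is at most $1-n^{-4}$. Otherwise $D^*=o(k)$, so the first term of $\Phi$ is at most one and has expected increase $O(1)$.

If $V\ge64$, then the second term of $\Phi$ does not increase in expectation, by Lemmas 2(iii) and 4. If $V<64$, then some $x_i\ge1/2$, and the second term is at most $e^{-\beta\varepsilon k+64\beta L}\le n^{-5}$ times the first. Its expected increase is then outweighed by the expected decrease of the first term.

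By (2), $D$ exceeds $(1+3\varepsilon)k$ after time $t_0$ with probability $O(e^{2k}e^{-3k})$. From now on, we stop if $|D-k|>3\varepsilon k$ after time $t_0$.

*Step 2: The variance decays.* Now choose $\xi$ such that the values $y_i=\tau_\xi(x_i)$ sum to $k$, and let $U=\sum_iv(y_i)\le k$. All $y_i-x_i$ have the same sign, so $|U-V|\le|D-k|$.

Assume first that $U\ge k/2$. Then $\xi=O(\varepsilon)$ by (4). Let $A$, $R$, and $P$ be the changes of $\sum_iy_i$, $\sum_iv(y_i)$, and $Q:=\sum_i(vv')(y_i)$ under the old tilt. For each of them, Lemma 2 applies with $\sigma^2+m^2=O(h^2k)$. We always have $|Q|\le U$ and $|\Delta U-R|\le|A|$.

If $|A|,|R|\le k/100$, then the change $\delta$ of the tilt is $O(|A|/k)$, and

$$A=\delta(U+R)+O(k\delta^2),\qquad\Delta U=R-\delta(Q+P)+O(k\delta^2).$$

It follows that

$$\Delta U=R-\frac{QA}U+O\Big(\frac{A^2+R^2+P^2}k\Big).$$

For larger $|A|$ or $|R|$, this formula holds trivially. The error term has expectation $O(h^2)$.

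Let $\bar s=\sum_iv(y_i)s_i/U$. We have $(v\circ\tau_\xi)''=-2+O(\varepsilon)$ and $\tau_\xi''=O(\varepsilon)$, and the margins contribute $O(h)$ in total. Lemma 2 gives

$$E[\Delta U]=-2h\sum_i(s_i-\bar s)(vv')(y_i)-2h^2V+O(\varepsilon h^2k+h).$$

The first term is $O(h)$ by Lemma 3, and $h\le ch^2k$. For small $\varepsilon$ and $c$, we thus have $E[\Delta U]\le-h^2k/2$. Since $|\Delta U|\le|A|+|R|$, Lemma 2(iii) yields

$$E[e^{\zeta\Delta U}]\le1-\zeta h^2k/4$$

for a small constant $\zeta>0$.

If instead $U<k/2$, then the next value of $U$ is at most $k/2+6\varepsilon k+|\Delta V|+|\Delta D|$. By Lemma 2(ii), the expected next value of $e^{\zeta U}$ is $O(e^{0.6\zeta k})$.

Iterate these two bounds, starting from $U\le k$. At least $4\mu^2$ iterations after $t_0$, the expectation of $e^{\zeta U}$ on the event that we have not stopped is $O(\mu^2e^{0.6\zeta k})$. At each such time, the probability that we have not stopped and $U\ge3k/4$ is therefore at most $e^{-\zeta k/10}$.

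*Step 3: Sampling the optimum.* Before $t_0$, we have $q\le e^{-(1+\varepsilon)k}$. Afterwards, $q\le e^{-(1-o(1))k}$ always. When $U<3k/4$, we have $D-V\ge k/5$, and (1) gives $q\le e^{-(1.1-o(1))k}$.

Let $\gamma=\frac12\min\{\varepsilon,\zeta/10\}$. The optimum is sampled within $e^{(1+\gamma)k}$ iterations with probability at most

$$o(1)+O(\mu^2)\,e^{-(1-o(1))k}+e^{(1+\gamma)k}e^{-(1+2\gamma-o(1))k}=o(1).\qquad∎$$

### 5.3 A Consequence for Restart Budgets

Theorems 6 and 11 immediately give the following.

**Corollary 13.** *Let $k=\omega(\log n)$, let $\mu$ be as in Theorem 6, and let $b\le n^{O(1)}$. A run on $\mathrm{Jump}_k$ that is aborted after $b\mu^2$ iterations succeeds with probability at most $e^{-(1-o(1))k}$. The same run, if not aborted, has runtime $e^{(1\pm o(1))k}$ with probability $1-o(1)$.*

The smart-restart budget thus discards runs that would have attained the best possible base. Moreover, the largest population size permitted by Theorem 6 does not depend on $k$. This one choice works for all jump sizes up to order $n/\log^2n$.

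## 6 Conclusion

We proved that on Jump functions with $k$ up to order $n/\log^2n$, a population of size $\Theta((\sqrt n+k)\log n)$ lets the cGA find the optimum in $O(\mu\sqrt n)+e^{(1+o(1))k}$ iterations with high probability. Together with selection, the margins sustain a sampling variance of order $k$ for a time exponential in $k$. The number of elapsed iterations alone therefore does not tell whether genetic drift has ruined a run.

Our results are asymptotic, and the upper bound does not concern the expected runtime. The proof also relies on the symmetry of the fitness function in the bit positions. We have not determined the runtime for $\mu<C\sqrt k\ln n$ or between the ranges of Theorems 6 and 12, and we do not claim that the upper limit $cn/\ln n$ is necessary. It would also be interesting to know whether the same balance arises in other EDAs with margins, such as the univariate marginal distribution algorithm.

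## References

[Doe21] B. Doerr. The runtime of the compact genetic algorithm on Jump functions. *Algorithmica* 83, 2021. arXiv:1908.06527.

[DZ20a] B. Doerr and W. Zheng. From understanding genetic drift to a smart-restart parameter-less compact genetic algorithm. *GECCO 2020*. Extended version: arXiv:2004.07141.

[DZ20b] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation* 24, 2020. arXiv:1910.14389.

[FKLS24] C. Florescu, M. Kaufmann, J. Lengler, and U. Schaller. Faster optimization through genetic drift. *PPSN 2024*. arXiv:2404.12147.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

[Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

[HLG99] G. R. Harik, F. G. Lobo, and D. E. Goldberg. The compact genetic algorithm. *IEEE Transactions on Evolutionary Computation* 3, 1999.

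[HS18] V. Hasenöhrl and A. M. Sutton. On the runtime dynamics of the compact genetic algorithm on jump functions. *GECCO 2018*.

[Kim62] M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics* 47, 1962.

[LSW21] J. Lengler, D. Sudholt, and C. Witt. The complex parameter landscape of the compact genetic algorithm. *Algorithmica* 83, 2021.

[NSW22] F. Neumann, D. Sudholt, and C. Witt. The compact genetic algorithm struggles on Cliff functions. *GECCO 2022*. arXiv:2204.04904.

[SW19] D. Sudholt and C. Witt. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica* 81, 2019.

[Wit23] C. Witt. How majority-vote crossover and estimation-of-distribution algorithms cope with fitness valleys. *Theoretical Computer Science* 940, 2023.

[ZD23] W. Zheng and B. Doerr. From understanding genetic drift to a smart-restart mechanism for estimation-of-distribution algorithms. *Journal of Machine Learning Research* 24(292), 2023.
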